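\documentclass[preprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Evolution of Cooperation on Modular Networks of Large Degree\\ Beyond Weak Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Social networks are divided into communities, and it is debated whether this division helps cooperation. Fotouhi, Momeni, Allen and Nowak studied the question on Stochastic Block Models (SBMs) using two approximations, weak selection and a mean-field closure. We remove both for the donation game with death-birth updating on networks of large degree. Fitness is any fixed positive analytic function, with positive slope, of the payoff per unit benefit, and the cost-to-benefit ratio is at most of the order of the inverse degree. The networks have at least polylogarithmic degrees of moderate spread. They consist of rapidly mixing communities within which each node keeps almost all of its links, and the links between communities are otherwise arbitrary. We prove that, when the population is large relative to the degrees, the critical benefit-to-cost ratio lies asymptotically between the smallest and the largest mean degree of a community. If these agree, neither the wiring between communities nor the intensity of selection moves the threshold. For statistically similar communities we also find fixation probabilities in closed form in a strongly coupled and a weakly coupled regime. On assortative SBMs with equal blocks and such degrees, the mean-field threshold and its transition at density $1/2$ are therefore asymptotically exact at every fixed intensity, except possibly for dense networks whose nodes have of order one neighbors in other blocks.
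\end{abstract}

\maketitle

Whether cooperation can spread depends on who interacts with whom. On a large network of degree $k$, weak selection favors cooperation if the benefit-to-cost ratio exceeds $k$~\cite{ohtsuki,chen13}, and on a general network the weak-selection threshold is determined by meeting times of random walks~\cite{allen}. Real networks are made of communities~\cite{girvan}, and simulations disagree about their effect. Some find that communities inhibit cooperation~\cite{wu14}. Others find that they inhibit it under weak selection and promote it under strong selection~\cite{wu15}. Fotouhi, Momeni, Allen and Nowak~\cite{fotouhi} replaced all remeeting times by a common value and obtained a formula for the threshold that involves only two moments of the degree distribution. For the Stochastic Block Model (SBM) it predicts that sparse links can turn uncooperative communities into a cooperative whole. Their formula is supported numerically, and it concerns only the first order in the intensity of selection.

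Beyond that order the random-walk formula no longer applies. The rigorous general results that we know of require a small intensity, on lattices~\cite{cdp} or on networks that satisfy a global mixing condition~\cite{chen18,chen20}. Stronger selection has been treated on specially designed graphs~\cite{svoboda}, and for well-mixed communities in the limit of vanishing migration~\cite{moawad,pires}. Here we treat any fixed intensity on degree-heterogeneous modular networks of large degree. Our main result needs no global mixing, no symmetry, and no separation between the time scales of migration and local fixation.

We consider a connected simple graph with $N$ nodes, degrees $k_x$, minimum degree $k$, and random-walk matrix $P$. The strategy of node $x$ is $s_x=1$ (C) or $s_x=0$ (D), and its payoff is $f_x=-cs_x+b(Ps)_x$ with $b>0$. Each node updates at rate one by copying a neighbor $y$, chosen with probability proportional to the fitness $F(f_y/b)$. The function $F$ is fixed and real analytic near $[0,1]$, with $F>0$ and $F'>0$. The usual choices $1+\delta f_y$ and $e^{\delta f_y}$ are included for every fixed value of $\delta b>0$, however large. We write $\ell=F'/F$ and $\kappa=c/b$. Throughout we assume $|\kappa|\le K/k$ for an arbitrary constant $K$, which is the scale on which the transition occurs. The fixation probabilities of a single, uniformly placed mutant are $\rho_C$ and $\rho_D$.

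Let $\mu_1,\mu_2$ be the first two moments of the degree distribution, and put $V=N\mu_1$ and $N_e=N\mu_1^2/\mu_2$. The formula of~\cite{fotouhi} is $b^*\approx(N_e-2)/(N_e/\mu_1-2)$. For large $N_e$ it says that cooperation is favored when
\begin{equation}
\Lambda:=N_e\Big(\frac1{\mu_1}-\frac cb\Big)-2
\end{equation}
is positive.

The nodes are partitioned into $m\ge1$ communities. Community $a$ has size $n_a$ and degree moments $\mu_{1,a},\mu_{2,a}$, and we put $V_a=n_a\mu_{1,a}$ and $N_a=n_a\mu_{1,a}^2/\mu_{2,a}$. We let $N\to\infty$ and assume that, for some $T=T(N)\ge(\log N)^2$:
\begin{itemize}
\item[(A1)] $k\ge T^{40}$ and $k_{\max}\le Tk$.
\item[(A2)] Each node has at most a fraction $T^{-20}$ of its neighbors outside its community.
\item[(A3)] Each community has relaxation time at most $T$. That is, for every real vector $f$, the sum of $(f_x-f_y)^2$ over the links inside $a$ is at least $T^{-1}\min_u\sum_{x\in a}k_x(f_x-u)^2$.
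\end{itemize}
The exponents are not optimized. Nothing else is assumed about the number or sizes of the communities, or about the cross links that join them. They may form a chain, a star or a hierarchy, and two communities may share a single link.

\begin{theorem}[Arbitrary wiring]\label{t1}
Assume (A1)--(A3), fix $\alpha\in(0,1)$, and let $\Xi=N\mu_1/\max_a\mu_{2,a}$. There is a constant $C_1=C_1(F,K,\alpha)$ such that, for large $N$, if $c/b\le(1-\alpha)/\mu_{1,a}$ for every $a$, then
\begin{equation}\label{main}
N\rho_C\ge \Xi/C_1,\qquad N\rho_D\le C_1e^{-\Xi/C_1}+o(1).
\end{equation}
If $c/b\ge(1+\alpha)/\mu_{1,a}$ for every $a$, the same holds with C and D exchanged.
\end{theorem}

For comparable degrees, $\Xi$ is of order $N/\mu_1$. When $\Xi\to\infty$, the threshold thus lies between the mean degrees of the sparsest and the densest community. If all communities have the same mean degree, the rule is $b/c>\mu_1$, for every wiring and every $F$. Weak-selection precedents are Taylor's result that the dispersal rate cancels in the island model~\cite{taylor} and the effective degree of isothermal graphs~\cite{isothermal}.

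For similar communities we can say more. Call a vector \emph{flat} if it is constant on each community, and let $\cE(f)$ be the sum of $(f_x-f_y)^2$ over the cross links.

\begin{theorem}[Closed forms]\label{t2}
Assume (A1)--(A3), $|c/b|\le K/\mu_1$, and $\mu_{1,a}\sim\mu_1$, $\mu_{2,a}\sim\mu_2$ uniformly in $a$.

(i) Suppose that $\cE(f)\ge\gamma\min_u\sum_xk_x(f_x-u)^2$ for all flat $f$, where $\gamma\mu_1^3/k_{\max}^2\to\infty$. (This is automatic for $m=1$.) If $N_e/\mu_1$ is bounded, or $\mu_1c/b$ is bounded away from $1$, then
\begin{equation}\label{strong}
N\rho_C=(1+o(1))\frac{F(0)^{-\Lambda}}{\int_0^1F(u)^{-\Lambda}du}+o(1).
\end{equation}

(ii) Suppose instead that $N_e/\mu_1$ is bounded, $n_a\sim N/m$ uniformly, and there are $o(N)$ cross links. Then, with $\theta=(\Lambda+2)/m$,
\begin{equation}\label{weak}
N\rho_C=(1+o(1))\,\frac{F(0)^{2-\theta}}{\int_0^1F(u)^{2-\theta}du}\;
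\frac{m}{\sum_{j=0}^{m-1}\big(F(0)/F(1)\big)^{j\theta}}.
\end{equation}

In both cases $N\rho_D$ is obtained by exchanging $F(0)$ and $F(1)$. In particular, in either case, if $N_e/\mu_1$ is bounded then
\begin{equation}\label{ratio}
\rho_C/\rho_D=(1+o(1))\big(F(1)/F(0)\big)^{\Lambda}.
\end{equation}
\end{theorem}

Equation~\eqref{strong} has the form of Kimura's formula~\cite{kimura}. Equation~\eqref{weak} has the nested form found by Pires and Broom~\cite{pires} for asymptotically isolated, well-mixed communities. They also observed that in this limit the topology drops out and that death-birth updating squares the ratio of communal fitnesses.

We first outline the argument. Neutral dynamics conserves $\sum_xk_xs_x$ on average~\cite{sood}, which is the starting point of~\cite{fotouhi}. At finite intensity we replace this quantity by
\[
\sum_aV_a\int_0^{X_a}F(u)^2\,du,
\]
where $X_a$ is the frequency of C in community $a$. To leading order it is conserved by copying across communities, whatever the wiring. Its convexity turns random drift into a gain, which cancels the loss from local competition in each community. What remains has the sign of $1/\mu_{1,a}-\kappa$. Since this remainder is only of order $1/k$, microscopic fluctuations matter. We remove them by evaluating the quantity after running the deterministic dynamics for a while. This device comes from Katzenberger~\cite{katzenberger} and has been used to study noise-induced selection~\cite{constable}. We need it in dimension $N\to\infty$, and we obtain the required uniformity from Cauchy estimates.

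We now fix notation. Put
\[
\tau=T^2,\qquad r=T^{-3},\qquad \epsilon=T^{-10},\qquad \eta=T^{-20}.
\]
The positive constants $C$ and $c_0$ do not depend on $N$ and may change from line to line. Note that $e^{-c_0T}$ is smaller than any power of $1/N$. Let $\langle f,g\rangle=\sum_xk_xf_xg_x$, and let $\|\cdot\|_1,\|\cdot\|_2$ be the norms with the same weights. Products and functions of vectors are taken entrywise, $e_x$ is the indicator of $x$, and $O(\cdot)$ for a vector refers to $\|\cdot\|_\infty$.

Let $\Pi$ be the orthogonal projection onto flat vectors. Let $P_0$ be the walk that stays in place whenever $P$ would use a cross link. Both walks are self-adjoint, $P-P_0$ has operator norm at most $2\eta$ in all three norms, and (A3) gives
\begin{equation}\label{mix}
\|e^{t(P_0-1)}-\Pi\|\le Ne^{-t/T}
\end{equation}
in $\|\cdot\|_\infty$ and in $\|\cdot\|_1$. By (A2), $\cE(f)\le2\eta\|f\|_2^2$ for all $f$, and $\|(P-1)f\|_2^2\le2\eta\,\cE(f)$ for flat $f$. For $x\in a$ we have $k_x\le2n_a$, so both $k_x/V_a$ and $1/N_a$ are at most $2/\mu_{1,a}$. As in~\cite{fotouhi}, let $p_x=(P^2)_{xx}$. Since $k_xp_x=\sum_{y\sim x}1/k_y$,
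\begin{equation}\label{avg}
\frac1{V_a}\sum_{x\in a}k_xp_x=\frac{1+O(T\eta)}{\mu_{1,a}},\qquad
\frac1{V_a}\sum_{x\in a}k_x^2=\frac{V_a}{N_a}=\frac{\mu_{2,a}}{\mu_{1,a}}.
\end{equation}

Let $B=P-\kappa$. For a vector $z$ define
\[
F_y=F((Bz)_y),\qquad Q_{xy}=\frac{P_{xy}F_y}{(PF)_x},\qquad D(z)=Qz-z.
\]
In configuration $s$, node $x$ flips at rate $|D_x(s)|$, and $D_x=(1-2s_x)|D_x|$. The generator is $Lf=\sum_x|D_x|\Delta_xf$, where $\Delta_xf$ is the change in $f$ caused by that flip. The conservation law comes from the identity
\begin{equation}\label{flux}
\langle f\,F\,PF,\,D(z)\rangle=-\sum_{\text{links }\{x,y\}}F_xF_y(f_x-f_y)(z_x-z_y),
\end{equation}
which holds because $k_x(PF)_xD_x=\sum_{y\sim x}F_y(z_y-z_x)$.

Let $z_t=z_t(z)$ solve $\dot z_t=D(z_t)$ with $z_0=z$. This flow preserves $[0,1]^N$. We also use it for complex $z$, with perturbations measured in the norm
\[
\|\xi\|_*=\|P|\xi|\|_\infty+\|\xi\|_\infty/k,
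\]
in which a single flip has size at most $2/k$. Let $\cU(h)$ be the open set of vectors $X+\sigma+\xi$ such that $X\in[0,1]^N$ is flat, $\sigma$ is real with $\|\sigma\|_\infty\le1$ and $\|P\sigma\|_\infty\le h$, and $\xi$ is complex with $\|\xi\|_*<h$.

\begin{lemma}\label{l1}
Let $\tau\eta\le h\le2r$ and $z=X+\sigma+\xi\in\cU(h)$. The flow exists for $t\le\tau$, is holomorphic in $z$, and satisfies the following.

(a) $z_t=X+e^{-t}(\sigma+\xi)+O(h)$, while $Bz_t$ and $Qz_t$ equal $X+O(h)$. Also $Q_{xy}=P_{xy}(1+O(h))$ on internal links and $Q_{xy}=O(P_{xy})$ on cross links.

(b) $z_\tau=\Pi z_\tau+O(\tau\eta+\tau h^2)$.

(c) In $\|\cdot\|_1$, the operator $D'(z_t)-(P-1)$ has norm at most $C(e^{-t}+h)$, and at most $Ch$ if $\sigma=\xi=0$. Hence solutions of $\dot v=D'(z_t)v$ satisfy $\|v_t\|_1\le C\|v_0\|_1$.
\end{lemma}

\begin{proof}
Write $z_t=X+e^{-t}(\sigma+\xi)+\zeta_t$ and $h_t=h+\|\zeta_t\|_\infty$. While $h_t\le1/\tau$, we have $Bz_t=X+O(h_t)$ and $PF=F(X)+O(h_t)$. This gives the bounds on $Q_{xy}$ with $h_t$ in place of $h$. The rows of $Q-P$ sum to zero, so
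\begin{equation}\label{QP}
((Q-P)z_t)_x=\sum_y(Q_{xy}-P_{xy})(z_{t,y}-X_x)=O(e^{-t}h_t+h_t^2+\eta).
\end{equation}
Now $\dot\zeta=(P-1)\zeta+(P-1)X+e^{-t}P(\sigma+\xi)+(Q-P)z_t$, and $e^{t(P-1)}$ is a contraction. Therefore
\[
h_t\le h+C\tau\eta+C\int_0^t(e^{-t'}+1/\tau)h_{t'}\,dt'.
\]
Gronwall's inequality gives $h_t\le Ch<1/\tau$, which proves existence and (a).

For $t\ge\tau/2$, Equation~\eqref{QP} gives $\dot z_t=(P_0-1)z_t+O(\eta+h^2)$. Then (b) follows from~\eqref{mix}.

For (c), write $\ell_y=\ell((Bz)_y)$. Then
\[
(D'(z)v)_x=(Qv-v)_x+\sum_yQ_{xy}\big(z_y-(Qz)_x\big)\ell_y(Bv)_y.
\]
At $z_t$, (a) and (A2) give $\|(Q-P)v\|_1\le Ch\|v\|_1$. The last sum has $\|\cdot\|_1$ norm at most $C\langle h+e^{-t}(|\sigma|+|\xi|),|Bv|\rangle$, and $\langle|\xi|,|Bv|\rangle\le C\|\xi\|_*\|v\|_1$ by self-adjointness. The final claim follows from Gronwall's inequality, since $h\tau\le1$.
\end{proof}

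Fix a positive function $\chi$, real analytic near $[0,1]$. Put $\bar F(u)=F((1-\kappa)u)$, which differs from $F$ by $O(1/k)$ together with its derivatives, and define
\begin{equation}
\psi(u)=\int_0^u\bar F^2\chi,\qquad H(z)=\langle1,\psi(\Pi z_\tau(z))\rangle.
\end{equation}
By Lemma~\ref{l1}(c), $|\partial_xH|\le Ck_x$ on $\cU(2r)$. Cauchy's estimate in the direction $e_x$ then gives
\begin{equation}\label{cauchy}
|\partial_x^2H|\le Ck_x/(rk),\qquad|\partial_x^3H|\le Ck_x/(rk)^2\qquad\text{on }\cU(r).
\end{equation}

\begin{lemma}\label{l2}
At a flat vector $X\in[0,1]^N$, for $x\in a$, with all functions evaluated at $X_a$,
\begin{align*}
\partial_xH&=k_x\big[\psi'+O(T^{-14})\big],\\
\partial_x^2H&=k_x\Big[\ell\psi'(p_x-\kappa)+(\psi''-2\ell\psi')\frac{k_x}{V_a}+O(T^{-14}/k)\Big].
\end{align*}
\end{lemma}

\begin{proof}
Let $v_t=\partial_xz_t$, $w_t=\partial_x^2z_t$, $v_t^0=e^{t(P-1)}e_x$ and $\eta_1=\tau^2\eta$. Apply Lemma~\ref{l1} with $\sigma=\xi=0$ and $h=\tau\eta$. It shows that $z_t=X+O(h)$, and that the propagators of the linearized flow are within $C\eta_1$ of those of $P-1$ in $\|\cdot\|_1$. Together with (A2) and~\eqref{mix}, this gives
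\begin{equation}\label{v}
\|v_t-v_t^0\|_1+\|1_{a^c}v_t\|_1+\|v_\tau^0-\Pi e_x\|_1\le C\eta_1k_x.
\end{equation}
For initial data $X+\lambda e_x$ with $|\lambda|<rk/2$, both $Bz_t$ and $\Pi z_\tau$ equal $X+O(r)$. Cauchy's estimate shows that $Bv_t$ and $\Pi v_\tau$ are $O(1/k)$. So are $Bv_t^0$ and $\Pi e_x=(k_x/V_a)1_a$.

The first claim follows from $\partial_xH=\langle\psi'(\Pi z_\tau),v_\tau\rangle$ and~\eqref{v}. Next,
\[
\partial_x^2H=\langle\psi''(\Pi z_\tau),(\Pi v_\tau)^2\rangle+\langle\psi'(\Pi z_\tau),w_\tau\rangle,
\]
and the first term is $\psi''k_x^2/V_a+O(\eta_1k_x/k)$. We have $w_0=0$ and $\dot w=D'(z_t)w+S_t$. With $\varphi_y=\ell_y(Bv)_y$, the source is
\[
S_{t,i}=2\big[Q(v\varphi)-(Qv)(Q\varphi)\big]_i+\sum_yQ_{iy}\big(z_{t,y}-(Qz_t)_i\big)\big[\ell'_y(Bv)_y^2+(\varphi_y-(Q\varphi)_i)^2\big].
\]
The last sum has $\|\cdot\|_1$ norm $O(hk_x/k)$, because $z_{t,y}-(Qz_t)_i=O(h)$ on internal links and (A2) controls the cross links. Each term in the first bracket is a product of two factors. One is $O(1/k)$. The other has $\|\cdot\|_1$ mass $O(k_x)$, of which only $O(\eta_1k_x)$ lies outside $a$. Thus $\|S_t\|_1\le Ck_x/k$. Up to errors of $\|\cdot\|_1$ norm $O(\eta_1k_x/k)$, the vector $S_t$ is supported in $a$, and we may replace $Q$ by $P$ and $\ell_y$ by $\ell(X_a)$. Duhamel's formula gives
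\[
\langle\psi'(\Pi z_\tau),w_\tau\rangle=2\ell\psi'\int_0^\tau\langle v_t,(1-P^2)Bv_t\rangle\,dt+O(\tau\eta_1k_x/k).
\]
Replacing $v$ by $v^0$ changes the integrand by at most $2\|v-v^0\|_1\|B(v+v^0)\|_\infty$, which is within the error. After this replacement, twice the integrand is $-\frac{d}{dt}\langle v_t^0,(1+P)Bv_t^0\rangle$. This inner product equals $k_x(p_x-\kappa)$ at $t=0$. By~\eqref{v} it equals $2k_x^2/V_a+O(\eta_1k_x/k)$ at $t=\tau$. Finally, $\tau\eta_1=T^{-14}$.
\end{proof}

Actual configurations are not flat, but we now show that the derivatives of $H$ do not notice this. Consider the $3N$ functions
\[
\Gamma(z)=(Pz)_x,\qquad \Gamma(z)=\partial_xH(z)/k_x,\qquad \Gamma(z)=rk\,\partial_x^2H(z)/k_x.
\]
All are holomorphic and bounded by $C$ on $\cU(r)$. Call a configuration $s$ \emph{good} if there is a flat $X'\in[0,1]^N$ with $|\Gamma(s)-\Gamma(X')|\le\epsilon$ for all of them. Then $s$, and every configuration one flip away, lies in $\cU(\epsilon)$. Moreover $\Pi s=\Pi Ps+O(\eta)=X'+O(\epsilon)$.

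\begin{lemma}\label{l3}
Starting from a single mutant of either type, with probability at least $1-e^{-T}$ every configuration visited up to time $e^T$ is good.
\end{lemma}

\begin{proof}
Let $J=\lfloor k/T\rfloor$. Color the nodes with $J$ colors so that no node has more than a fraction $2/J$ of its neighbors in one color. By Chernoff's bound, a uniformly random coloring succeeds with probability at least $1-N^2e^{-T/3}$.

Let $s\in\cU(\epsilon)$ be a configuration and let $G=\Gamma\circ z_t$ with $t\le\tau$. By Lemma~\ref{l1}(a), $G$ is holomorphic and bounded on a $\|\cdot\|_*$ ball of radius $c_0r$ about $s$. This ball contains the polydisc of radius $A=c_0rJ/4$ in the coordinates of any one color class $I$. Fix $j\ge1$, put $G_{y,j}=\partial_y^jG(s)/j!$, and choose unit complex numbers $\phi_y$ with $G_{y,j}\phi_y^j=|G_{y,j}|$. Average $G(s+\lambda\sum_{y\in I}\phi_y\omega_ye_y)$ over independent uniform $j$th roots of unity $\omega_y$. Among the monomials of degree $j$ only the pure powers survive, so the coefficient of $\lambda^j$ is $\sum_{y\in I}|G_{y,j}|$. By Cauchy's estimate it is at most $CA^{-j}$. Summing over $j$ and over the colors gives
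\begin{equation}\label{infl}
\max_y|\Delta_yG|\le\frac C{rJ},\qquad\sum_y|\Delta_yG|\le\frac Cr,\qquad
\sum_y|\Delta_yG-(1-2s_y)\partial_yG|\le\frac C{r^2J}.
\end{equation}

Fix $t$ and consider $\Gamma(z_{t-t'}(s(t')))$ for $\max(t-\tau,0)\le t'\le t$, stopped when the configuration leaves $\cU(\epsilon)$. In its drift, the time derivative cancels the linear part of the jumps. By~\eqref{infl}, its total drift and its predictable quadratic variation are $O(T^{-31})$, and its jumps are $O(T^{-36})$. We use Bernstein's inequality for martingales~\cite{geer}: with jumps at most $j_0$ and predictable variation at most $v_0$, a deviation $u$ has probability at most $2\exp(-u^2/(2v_0+2j_0u))$. Hence our process changes by more than $\epsilon/2$ with probability at most $2e^{-c_0T^{11}}$.

If it has not been stopped, its final value is $\Gamma(s(t))$. Its initial value is within $o(\epsilon)$ of $\Gamma(X')$, for a flat $X'$ that does not depend on $\Gamma$. Indeed, the functions involved have Lipschitz constant $C/r$ in $\|\cdot\|_*$, by Cauchy's estimate. For $t\ge\tau$, take $X'=\Pi z_\tau(s(t-\tau))$. Lemma~\ref{l1}(b) then bounds the difference by $CT^{-15}$. For $t<\tau$, take for $X'$ the resident monomorphic state, which is fixed by the flow and within $2/k$ of $s(0)$.

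Apply this to every $\Gamma$ and to every $t$ in a grid of mesh $e^{-3T}$ covering $[0,e^T]$. With probability at least $1-N^2e^{-2T}$, no grid cell contains two updates. If the configuration is good at all earlier grid times, it therefore stays in $\cU(\epsilon)$ until the next one, where it is again good. Induction and a union bound finish the proof.
\end{proof}

For a good configuration $s$ write
\[
X=\Pi s,\qquad Y=\Pi z_\tau(s),\qquad \cH_a=V_aX_a(1-X_a),\qquad \cH=\sum_a\cH_a,\qquad \cE=\cE(Y).
\]
Thus $\cH=\|s-X\|_2^2=\frac12\|s-X\|_1$ measures diversity within communities, and $\cE$ measures disagreement between them. Let $R(z)=D(z)-(P_0-1)z$.

\begin{lemma}\label{l4}
For good $s$,
\begin{gather}
\|Y-X\|_1\le C\big(T^{-6}\cH+\tau\cE(X)\big),\qquad \cE(X)\le3\cE+C\eta\cH,\label{e1}\\
\|D(s)\|_1\le C(\cH+\cE),\qquad\|R(s)\|_1\le C(\epsilon\cH+\cE),\label{e2}\\
\|z_\tau(s)-Y\|_2^2\le CT^2\eta\,\cE+2e^{-T}\cH.\label{e3}
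\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{l1}(a), along the flow from $s$ and for $x\in a$,
\begin{equation}\label{R}
|R_x|\le C\epsilon\sum_{y\in a}P_{xy}|z_y-z_x|+C\sum_{y\notin a}P_{xy}|z_y-z_x|.
\end{equation}
In $s$, at most $2\cH$ internal links and $\cE(s)\le C(\cE(X)+\eta\cH)$ cross links join different strategies. This gives~\eqref{e2} with $\cE(X)$ in place of $\cE$. The vector $D(z_t)$ solves the linearized equation, so $\|z_t-s\|_1\le C\tau\|D(s)\|_1$. Then~\eqref{R} gives $\|R(z_t)\|_1\le C(\epsilon\tau\cH+\cE(X))$. Since $Y-X=\int_0^\tau\Pi R(z_t)dt$, the first bound in~\eqref{e1} follows. The second follows from $\cE(X)\le2\cE+4\eta\|Y-X\|_1$, and it completes the proof of~\eqref{e2}.

Let $A_t=\|z_t-\Pi z_t\|_2$ and $E_t=(\eta\,\cE(\Pi z_t))^{1/2}$. By~\eqref{R} and Cauchy--Schwarz, $\|R\|_2\le C'(\epsilon A+E)$ for a constant $C'$. By (A3), $\dot A\le-A/T+\|R\|_2$, while $|\dot E|\le2\eta\|R\|_2$. Hence, for almost every $t$,
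\[
\frac d{dt}(A-4C'TE)\le-\frac AT+2C'(\epsilon A+E)\le-\frac1{2T}(A-4C'TE).
\]
So $A_\tau\le4C'TE_\tau+e^{-T/2}\sqrt{\cH}$, which gives~\eqref{e3}.
\end{proof}

We can now state the balance law from which both theorems follow.

\begin{proposition}
Let $\beta$ be a function on $[0,1]$ with $C^2$ norm $O(1/k^2)$. There is a function $W$, equal to $0$ at all-D and to $V\psi(1)$ at all-C, such that at every good configuration
\[
0\le W\le V\psi(1),\qquad|W-H|\le CT^3\cH/k,\qquad\Delta_xW=(1-2s_x)k_x[\psi'(X_x)+O(\epsilon)],
\]
and
\begin{equation}\label{balance}
LW-\frac12\sum_x|D_x|\beta(X_x)(\Delta_xW)^2=\sum_a\cH_a\cL_a(X_a)+\cM+O\big(T^{-7}(\cH/k+\cE)\big).
\end{equation}
Here, with fitnesses $F_x$ evaluated at $z_\tau(s)$,
\begin{align}
\cL_a&=\ell\psi'\Big(\frac1{\mu_{1,a}}-\kappa\Big)+\frac{\psi''-2\ell\psi'}{N_a}-\beta\psi'^2\,\frac{\mu_{2,a}}{\mu_{1,a}},\label{La}\\
\cM&=-\sum_{\text{cross links }\{x,y\}}F_xF_y\big(\chi(Y_x)-\chi(Y_y)\big)(Y_x-Y_y).\label{M}
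\end{align}
\end{proposition}

\begin{proof}
By Taylor's formula and~\eqref{cauchy},
\[
LH=\sum_xD_x\partial_xH+\frac12\sum_x|D_x|\partial_x^2H+O(T^6\|D\|_1/k^2).
\]
The first sum is the derivative of $H$ along the flow. It equals $\langle\chi(Y)\bar F(Y)^2,D(z)\rangle$, where $z=z_\tau(s)$. At $z$, both $\|F\,PF-\bar F(Y)^2\|_2$ and $\|D(z)\|_2$ are at most $C(\|z-Y\|_2+\sqrt{\eta\cE})$. We replace $\bar F(Y)^2$ by $F\,PF$ and apply~\eqref{flux} with $f=\chi(Y)$. Only cross links contribute. Replacing $z_x-z_y$ by $Y_x-Y_y$ on these links costs at most $C\sqrt{\eta\cE}\,\|z-Y\|_2$. By~\eqref{e3}, the first sum is therefore $\cM+O(T^2\eta\cE+e^{-T}\cH)$.

Because $s$ is good, the formulas of Lemma~\ref{l2} hold at $s$, with functions evaluated at $X_a$ and errors $O(\epsilon)$ and $O(T^{-7}/k)$ inside the brackets. Up to the permitted error, the left side of~\eqref{balance} with $H$ in place of $W$ is thus
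\begin{equation}\label{pre}
\cM+\frac12\sum_a\sum_{x\in a}k_x|D_x|\Big[\ell\psi'(p_x-\kappa)+(\psi''-2\ell\psi')\frac{k_x}{V_a}-\beta\psi'^2k_x\Big].
\end{equation}
The sum consists of three terms of the form $\langle\phi(X)\omega,|D|\rangle$, where $\phi$ has bounded $C^2$ norm and $\omega=O(T/k)$ is a fixed vector. It remains to average $\omega$ over each community.

For one such term put $\tilde\phi(u)=(1-2u)\phi(u)$ and
\[
\tilde\omega=(1-P_0)^{-1}(1+P_0)(\omega-\Pi\omega),\qquad U(s)=\langle\tilde\phi(X)\tilde\omega,s\rangle,
\]
where the inverse is taken on the kernel of $\Pi$. By~\eqref{mix}, $\tilde\omega=O(T^3/k)$. Since $\Pi\tilde\omega=0$, the numbers $M_a=\langle\tilde\omega1_a,s\rangle$ are $O(T^3\cH_a/k)$. For $x\in a$,
\[
\Delta_xU=(1-2s_x)k_x\big[\tilde\phi(X_a)\tilde\omega_x+\tilde\phi'(X_a)M_a/V_a+O(T^3/k^2)\big].
\]
Multiply by $|D_x|$ and sum. Using $D=(P_0-1)s+R$, the bound $\Pi D=\Pi R=O(\epsilon)$ from~\eqref{R}, and~\eqref{e2}, we get
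\[
LU=-\langle\tilde\phi(X)\omega,(1+P_0)\sigma\rangle+O\big(T^3(\epsilon\cH+\cE)/k\big),\qquad\sigma=s-X.
\]
On the other hand, $|D_x|$ differs from $|(P_0-1)s|_x$ by at most $|R_x|$, and
\[
|(P_0-1)s|=2X(1-X)+(1-2X)(1+P_0)\sigma-2\sigma P_0\sigma,
\]
where $P_0\sigma=O(\epsilon)$. The terms linear in $\sigma$ cancel, leaving
\[
\langle\phi(X)\omega,|D|\rangle+LU=2\sum_a\cH_a\phi(X_a)(\Pi\omega)_a+O\big(T^3(\epsilon\cH+\cE)/k\big).
\]
Let $W$ be $H$ plus the three functions $U$. Then $|W-H|\le CT^3\cH/k$. The jumps of each $U$ are $O(T^3k_x/k)$, so $\Delta_xW$ is as claimed. Equations~\eqref{pre} and~\eqref{avg} now give~\eqref{balance}.

Finally, $\cH\le\|X\|_1$ and $\cE(X)\le2\eta\|X\|_1$. By~\eqref{e1}, $H\ge c_0\|Y\|_1\ge c_0\|X\|_1/2$, and so $W\ge0$. The same argument for $1-X$ gives $W\le V\psi(1)$.
\end{proof}

We turn~\eqref{balance} into bounds on fixation as follows. Let $g$ be increasing, with $(\log g')'=O(k^{-2})$ and $(\log g')''=O(k^{-4})$. Taylor's formula gives
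\begin{equation}\label{taylor}
\frac{Lg(W)}{g'(W)}=LW+\frac{g''(W)}{2g'(W)}\sum_x|D_x|(\Delta_xW)^2+O\big(T^2(\cH+\cE)/k^2\big).
\end{equation}
Suppose that $Lg(W)\ge0$ at good configurations, and that absorption occurs by time $e^T$ with probability $1-o(1/N)$. Stop at absorption, at the first configuration that is not good, or at time $e^T$, whichever comes first. Put $Z=g(V\psi(1))-g(0)$. Up to and including the stopping time, $|g(W)-g(0)|\le2Z$, since one jump changes $g(W)$ by $o(Z)$. Optional stopping, Lemma~\ref{l3}, and averaging over the position of the mutant give
\begin{equation}\label{stop}
\begin{aligned}
N\rho_C&\ge(1-o(1))\,V\psi'(0)g'(0)/Z-o(1),\\
N\rho_D&\le(1+o(1))\,V\psi'(1)g'(V\psi(1))/Z+o(1).
\end{aligned}
\end{equation}
If $Lg(W)\le0$ instead, both inequalities are reversed. To bound absorption times we use that $\cH+\cE\ge c_0$ at every good configuration that is not monomorphic. This follows from~\eqref{e2}, because the network is connected. Below, the upper signs give~\eqref{stop} and the lower signs give its reverse.

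\begin{proof}[Proof of Theorem~\ref{t1}]
Use the upper signs in the first case of the theorem and the lower signs in the second. For a small fixed $\vartheta>0$ take
\[
\chi(u)=1\mp\vartheta u,\qquad\beta=\pm\vartheta/\max_a\mu_{2,a},\qquad g(W)=(1-e^{-\beta W})/\beta.
\]
Every term of~\eqref{M} then has the same sign, so $\pm\cM\ge c_0\vartheta\cE$ for any wiring. Also $\psi''-2\ell\psi'=O(\vartheta)$ and $1/N_a\le2/\mu_{1,a}$. Hence $\pm\cL_a\ge(c_0\alpha-C\vartheta)/\mu_{1,a}$. Fix $\vartheta$ so that the numerator is positive. Since $\mu_{1,a}\le Tk$, these terms dominate the errors in~\eqref{balance} and~\eqref{taylor}, and $\pm Lg(W)\ge0$.

As $\pm\beta>0$, Equation~\eqref{balance} also gives $\pm LW\ge c_0/(Tk)$ before absorption. The stopping time therefore has mean at most $CVTk$. By Markov's inequality and Lemma~\ref{l3}, absorption occurs by time $e^T$ with probability $1-o(1/N)$. Since $|\beta|V=\vartheta\Xi$, Equation~\eqref{stop} and its reverse give the two cases of the theorem.
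\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By passing to subsequences, we may assume that $N_e/\mu_1$ is bounded or tends to infinity. Note that $N_e/\mu_1\ge1$.

(i) Fix small numbers $\vartheta\ll\alpha$. Take $\chi=1\mp\vartheta u$ and $\Lambda'=\Lambda\mp\alpha N_e/\mu_1$, and define $g$ by
\[
g(V\psi(u))=\int_0^uF^{-\Lambda'}.
\]
Then $-g''/g'$, evaluated at $V\psi(u)$, equals $\beta(u):=(\psi''+\Lambda'\ell\psi')/(V\psi'^2)$, whose $C^2$ norm is $O(1/\mu_2)$. With this $\beta$, Equation~\eqref{La} becomes
\[
\cL_a=\ell\psi'\,\frac{\Lambda-\Lambda'}{N_e}+\frac{O(\vartheta)+o(1)}{\mu_1}.
\]
So $\pm\cL_a\ge c_0\alpha/\mu_1$, and again $\pm\cM\ge c_0\vartheta\cE$.

The coefficient $-g''(W)/g'(W)$ in~\eqref{taylor} is not exactly the coefficient $\beta(X_x)$ in~\eqref{balance}. Define $\bar u$ by $V\psi(\bar u)=H$. Since $X-Y=O(\epsilon)$ and $|W-H|\le\epsilon V$, the two differ by at most $C(|Y_x-\bar u|+\epsilon)/\mu_2$. The coupling hypothesis, applied to $\psi(Y)$, gives $\|Y-\bar u\|_2^2\le C\cE/\gamma$. By Cauchy--Schwarz, the resulting error is at most
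\[
\frac{Ck_{\max}}{\mu_1^2}\Big(\sqrt{\|D\|_1\cE/\gamma}+\epsilon\|D\|_1\Big)=o(\cH/\mu_1+\cE).
\]
Thus, with $c_0$ depending on $\alpha$ and $\vartheta$,
\begin{equation}\label{strict}
\pm Lg(W)\ge c_0\,g'(W)(\cH/\mu_1+\cE).
\end{equation}
If $N_e/\mu_1$ is bounded, $g'$ varies by a bounded factor, and~\eqref{strict} bounds the mean stopping time by $CV\mu_1$. Otherwise $\mu_1\kappa$ is bounded away from $1$, and the proof of Theorem~\ref{t1} supplies the bound on absorption.

Now~\eqref{stop} and its reverse place $N\rho_C$ between the two values of the right side of~\eqref{strong} obtained by replacing $\Lambda$ with $\Lambda\mp\alpha N_e/\mu_1$. Let $\alpha\to0$ after $N\to\infty$. In the bounded case, \eqref{strong} follows by continuity. In the unbounded case $|\Lambda|$ is of order $N_e/\mu_1$, and it follows because the fraction in~\eqref{strong} is asymptotic to $\ell(0)\Lambda$ as $\Lambda\to+\infty$ and tends to $0$ as $\Lambda\to-\infty$. The argument for $\rho_D$ is the same.

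(ii) Since $N_e/m\sim N_a\ge\mu_{1,a}/2$, the number $m$ is bounded. We may assume that $m$ is constant and that $\theta$ converges. Fix $\theta'=\lim\theta\mp\alpha$, with $\alpha$ small and $\theta'\ne0$, and put
\[
\nu=\Big(\frac{F(0)}{F(1)}\Big)^{\theta'},\qquad S(u)=\frac{\int_0^uF^{2-\theta'}}{\int_0^1F^{2-\theta'}},\qquad
\psi_0=-\frac{\log(1-(1-\nu)S)}{\theta'},\qquad\chi_0=\frac{\psi_0'}{F^2}.
\]
Differentiation shows that $\chi_0>0$ and
\begin{equation}\label{ode}
\psi_0''-2\ell\psi_0'-\theta'\psi_0'^2=-\theta'\ell\psi_0',\qquad\chi_0(0)=\chi_0(1).
\end{equation}
Take $\chi=\chi_0\mp\vartheta u$ with $\vartheta\ll\alpha$, together with $\beta=m\theta'/V$ and $g(W)=(1-e^{-\beta W})/\beta$. The first identity in~\eqref{ode} gives
\[
N_a\cL_a=(\theta-\theta')\ell\psi_0'+O(\vartheta)+o(1).
\]
The second gives $|\chi_0(u)-\chi_0(u')|\le C[u(1-u)+u'(1-u')]$. There are $o(N)$ cross links, so the contribution of $\chi_0$ to $\cM$ is $o(1/\mu_1)\langle Y,1-Y\rangle$. By~\eqref{e1} this is $o(\cH/\mu_1+\cE)$. The remaining part of $\pm\cM$ is at least $c_0\vartheta\cE$. Hence~\eqref{strict} holds, and it bounds the absorption time as before.

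As $\vartheta\to0$, the main terms in~\eqref{stop} tend to
\[
mS'(0)\frac{1-\nu}{1-\nu^m}\qquad\text{and}\qquad mS'(1)\nu^{m-1}\frac{1-\nu}{1-\nu^m}.
\]
Letting $\alpha\to0$ gives~\eqref{weak} and its counterpart for $\rho_D$. The quotient of these two expressions is $(F(1)/F(0))^{m\theta'-2}$, which gives~\eqref{ratio}. In case (i), Equation~\eqref{ratio} is immediate from~\eqref{strong}.
\end{proof}

We now consider an SBM with $m$ blocks of equal size $n=N/m$, intra-community link probability $p$, and inter-community link probability $q\le p$. All three parameters may depend on $N$. A node has on average $d_{\rm out}=(N-n)q$ neighbors in other blocks, and $d=(n-1)p+d_{\rm out}$ neighbors in total.

\begin{corollary}
Let $d\ge(\log N)^{2000}$ and $|c/b|\le K/d$, and fix $\alpha\in(0,1)$. Suppose that $N/d\to\infty$, or $d_{\rm out}\to\infty$, or $d_{\rm out}\to0$. With probability tending to one, the network is either disconnected or satisfies
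\begin{equation}\label{sbm}
\rho_C>\rho_D\ \text{ if }\ \frac cb\le\frac{1-\alpha}d-\frac2N,\qquad
\rho_C<\rho_D\ \text{ if }\ \frac cb\ge\frac{1+\alpha}d-\frac2N.
\end{equation}
\end{corollary}

\begin{proof}
We argue along subsequences, and all statements hold with probability tending to one. By Chernoff's bound, all degrees are $(1+o(1))d$. We also use the matrix Chernoff bound~\cite{tropp}. Consider a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $2$, whose mean has least eigenvalue at least $\lambda$. The bound says that the sum has least eigenvalue at least $\lambda/2$, except with probability $Ne^{-\lambda/16}$. We apply it to graph Laplacians on the complement of the constant vectors.

Suppose first that $d_{\rm out}>d(\log N)^{-41}$. The mean Laplacian has gap at least $qN\ge d_{\rm out}$. So (A1)--(A3) hold with the whole network as a single community and $T=(\log N)^{42}$.

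Otherwise take the blocks as communities and $T=(\log N)^2$. Chernoff's bound gives (A2), and each block has Laplacian gap at least $np/2$, which gives (A3). If $d_{\rm out}\to\infty$, the $m\times m$ Laplacian of the cross links has gap at least $nd_{\rm out}/2$, so the coupling hypothesis of Theorem~\ref{t2}(i) holds with $\gamma=d_{\rm out}/(4d)$. If $d_{\rm out}\to0$, there are $o(N)$ cross links by Markov's inequality.

If $N/d\to\infty$, Theorem~\ref{t1} gives~\eqref{sbm}, since $\Xi\sim N/d$. If $N/d$ is bounded, Equation~\eqref{ratio} gives it, since $\Lambda=N/d-2-Nc/b+o(1)$.
\end{proof}

The case $m=1$ is the Erd\H{o}s--R\'enyi model. For fixed $p<1/2$ the threshold is asymptotic to $Np/(1-2p)$. For fixed $p>1/2$, even cooperation that costs nothing has $\rho_C<\rho_D$. The transition at $\widehat p=1/2$ predicted in~\cite{fotouhi} therefore occurs at every fixed intensity. For fixed $m\ge2$ and fixed $0<q\le p$, the transition is at $d/N=1/2$, that is, at
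\[
\widehat q=\frac{m-2p}{2(m-1)},
\]
which is the leading term of their prediction.

The rescue of cooperation by sparse interconnection also survives. Take a fixed number $m\ge2$ of blocks with fixed $1/2<p<1$, each of which disfavors cooperation on its own. By Theorem~\ref{t2}(ii), any $o(N)$ links that connect them and respect (A2) produce a threshold asymptotic to $Np/(m-2p)$. This is also the threshold of an Erd\H{o}s--R\'enyi network with the same size and mean degree. The rescue is thus accounted for by the lower overall density. Modularity changes the fixation probabilities, from~\eqref{strong} to~\eqref{weak}, but not their limiting ratio.

We have shown that, on large networks satisfying (A1)--(A3), the mean degrees of the communities confine the threshold for cooperation, independently of the wiring and of the fixed intensity of selection. One regime of the large-degree SBM is not fully resolved, in which $N/d$ is bounded and $d_{\rm out}$ is of order one. There Theorem~\ref{t1} locates the threshold within a factor $1+O(\alpha)$ of $d$ once $N/d$ exceeds a constant depending on $F$, $K$ and $\alpha$, but we do not determine the finite-size correction. Our results also leave out bounded degrees, games other than the donation game, and broker nodes that divide their links among communities, which can lower the threshold greatly under weak selection~\cite{conjoining}. Within the class treated here, and for $\Xi\to\infty$, community structure can move the threshold away from the mean degree only if the communities differ in mean degree.

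\end{document}
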